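\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\IM}{\mathrm{IM}}
\newcommand{\RSS}{\mathrm{RSS}}

\begin{document}

\title{Test Set Sizing When the Test Set Is Released in Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dubbs showed that a ridge regression with $m$ rows and $n$ features should be trained on about $(n(n+2))^{1/3}m^{2/3}$ rows if the goal is ``integrity,'' a measured error close to the noise variance $\sigma^2$. We ask what happens when the test set is scored in $k$ batches and each batch is given to the learner once it has been scored. The ideal training set then has about $(n(kn+2))^{k/(k+2)}m^{2/(k+2)}$ rows, and the batches grow geometrically. We also find the second-order minimax value of the Integrity Metric, with its exact constant, over all learners and all data-dependent batch sizes and weights. For $k=1$ the ridge hold-out is optimal. For $k\ge2$ a learner can gain integrity by spoiling its own predictions on purpose, although no method removes more than half of the second-order term. With unlimited batches the best possible value of the metric is $\sigma^4\big(2/m+(1+o(1))\,n^2\log^2m/m^2\big)$.
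\end{abstract}

\section{Introduction}

A test row must be hidden from the model until it has been predicted, but it need not stay hidden afterwards. A referee who holds the labels can score one batch, release it for retraining, and go on to the next. Dubbs \cite{Dubbs2024,Dubbs2025} sized the training set of a model that is fitted once, by minimizing the Integrity Metric (IM), and found the order $m^{2/3}$. This paper finds the ideal division of the data when the model is fitted $k$ times, and determines how much better any learner or referee could do.

We use the model of \cite{Dubbs2025}. The $m\times n$ matrix $X$ has independent $N(0,\Sigma)$ rows with $\Sigma$ positive definite, and
$$ y=Xb+\sigma\epsilon,\qquad b\sim N(0,c^2I),\qquad \epsilon\sim N(0,I), $$
with $X,b,\epsilon$ independent. We hold $n$, $\Sigma$ and $\lambda=\sigma^2/c^2$ constant as $m$ grows.

A \emph{$k$-round protocol} has cut points $0\le p_1\le\dots\le p_{k+1}=m$ and batch sizes $q_j=p_{j+1}-p_j$. The first $p_1$ rows are the training set, and $p_1$ may be a stopping time. In round $j$ the protocol uses the first $p_j$ rows to choose $q_j$ and a weight $w_j\ge0$, with $w_j=0$ if $q_j=0$. It then sees the features of the next $q_j$ rows and predicts their labels, after which the labels are released. It may randomize, and its weights must sum to $1$. If $L_j$ is the sum of squared prediction errors in round $j$, we set
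\begin{equation}\label{eq:def}
T=\sum_{j=1}^k w_j\frac{L_j}{q_j},\qquad \IM=E\big((T-\sigma^2)^2\big),\qquad \Delta=m^2\left(\frac{\IM}{\sigma^4}-\frac2m\right).
\end{equation}
For $k=1$ this is Dubbs's metric. An oracle that knows $b$ and is scored on every row has $\IM=2\sigma^4/m$, so we call $\Delta$ the \emph{price} of the protocol. It is about twice the number of rows wasted, the deficiency in the sense of \cite{Hodges1970}.

The simplest protocols use a \emph{fixed schedule} of deterministic cut points and weights, and predict round $j$ by the ridge regression
$$ \hat b_j=(X_{1:p_j,:}^tX_{1:p_j,:}+\alpha I)^{-1}X_{1:p_j,:}^ty_{1:p_j}. $$
The \emph{pooled} weights $w_j=q_j/(m-p_1)$ count all test rows equally. Our first result is:

\medskip
\noindent{\bf Theorem 8.} {\it Fix $k\ge1$ and $\alpha>0$, and let
$$ p^*=\big(n(kn+2)\big)^{k/(k+2)}\,m^{2/(k+2)}. $$
The least price of ridge regression on a fixed schedule is $(k+2+o(1))\,p^*$. It is attained to this order by pooled weights with $p_1\sim p^*$ and $p_{j+1}/p_j\sim(m/p^*)^{1/k}$, and every sequence of fixed schedules that attains it satisfies these two relations.}

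\medskip
For $k=1$ this is the leading term in \cite{Dubbs2025}. With ten features and a million rows it suggests about $49{,}000$ training rows for one round, and the cut points $8{,}000$, $40{,}000$ and $200{,}000$ for three.

To compare all protocols, let
$$ \Delta_k^*(m)=\inf_{\text{protocols}}\ \sup_{\sigma>0}\ \Delta\qquad (c=\sigma/\sqrt\lambda). $$
A protocol may therefore depend on $m,n,\Sigma$ and $\lambda$, but is not told the number $\sigma^2$ that $T$ should match. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Let $Z\sim N(0,1)$ and $\xi\sim\chi_n^2$ be independent, and for real $x$ and $r>0$ define
\begin{equation}\label{eq:V}
V_1(x,r)=(x+nr)_+^2+2nr^2,\qquad V_{l+1}(x,r)=\inf_{\rho>0}E\,V_l(x+\rho\xi,\ r/\rho),
\end{equation}
\begin{equation}\label{eq:gamma}
\gamma_1=3\big(n(n+2)\big)^{1/3},\qquad \gamma_k=\inf_{\tau,\rho>0}E\,V_{k-1}\Big(\sqrt{2\tau}\,Z+\rho\xi,\ \frac1{\tau\rho}\Big)\quad(k\ge2).
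\end{equation}

\noindent{\bf Theorem 9.} {\it For every fixed $k$, $\Delta_k^*(m)\sim\gamma_k\,m^{2/(k+2)}$. For $k\ge2$,
$$ \frac12\le\frac12\left(\frac{2kn}{kn+2}\right)^{k/(k+2)}\le\frac{\gamma_k}{(k+2)\,(n(kn+2))^{k/(k+2)}}<1. $$
For $k\ge2$ the price in Theorem 8 can be lowered by a constant factor, with no change of schedule, by adding a data-dependent offset to the predictions of the last round.}

\medskip
Thus the ridge hold-out is second-order minimax when there is one round, but from two rounds on the metric rewards deliberate mistakes. The training rows are never scored, so $T$ runs low when they happen to be noisier than average. A learner who has seen a second, much larger batch can detect this and make up the difference. It can add error but cannot remove any, which explains the positive part in $V_1$. The advantage disappears as the rounds multiply:

\medskip
\noindent{\bf Theorem 10.} {\it Let $k=k(m)\to\infty$, and let $B$ be the positive solution of $B=nk\big((m/B^2)^{1/k}-1\big)$. Then $\Delta_k^*(m)\sim B^2$, and ridge regression with any fixed $\alpha>0$ attains this on a fixed schedule. In particular $\Delta_k^*(m)\sim n^2\log^2m$ if $k/\log m\to\infty$.}

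\medskip
By contrast, the in-sample estimate $\RSS/(m-n)$ from least squares has a price tending to $2n$. The unbounded price in Theorem 10 is the cost of predicting every scored label before seeing it.

Scoring each row and then training on it is Dawid's prequential principle \cite{Dawid1984}, and is the progressive validation of Blum, Kalai and Langford \cite{Blum1999}. The quantity $n\log m$ is the accumulated excess prediction error of Rissanen \cite{Rissanen1984} and Wei \cite{Wei1992}. Their sums weight the rows equally, whereas a lower bound for the IM must also rule out dropping or reweighting the expensive rows in response to the data. Refitting at exponentially spaced cut points is established practice for prequential description lengths \cite{Blier2018,Bornschein2023}, and \cite{Jia2024} uses a related single pass to evaluate a learned policy. Optimal grids for a limited number of updates, with exponents that depend on that number, are known for batched bandits \cite{Perchet2016,Gao2019}. Repeated queries to one test set, as in \cite{Blum2015}, are a different problem, since here each row is scored once.

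The closest results are those for $k=1$ in \cite{Dubbs2024,Dubbs2025}, which optimize the split for a prescribed learner and give further terms of its expansion. The exponent $2/3$ appears earlier, for a simpler problem, in \cite{Larsen1999}. We know of no previous determination of the IM-optimal schedule for $k\ge2$, or of the second-order minimax value over learners for any $k$.

\section{Preliminaries}

We regard the rows $(x_i,y_i)$ as the start of an infinite sequence. Let $\F_i$ be generated by the first $i$ rows and the protocol's random seed. Put
$$ K_i=(X_{1:i,:}^tX_{1:i,:}+\lambda I)^{-1},\qquad \mu_i=K_iX_{1:i,:}^ty_{1:i},\qquad z_i=\frac{y_i-x_i^t\mu_{i-1}}{(1+x_i^tK_{i-1}x_i)^{1/2}}, $$
and $S_i=z_1^2+\dots+z_i^2$. Let $\RSS_i$ be the least squares residual sum of squares of the first $i$ rows. For round $j$, with features $X^{(j)}$ and labels $y^{(j)}$, put
$$ M_j=X^{(j)}K_{p_j}X^{(j)t},\qquad g_j=(I+M_j)^{-1/2}\big(y^{(j)}-X^{(j)}\mu_{p_j}\big). $$
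Let $\xi_j$ be the squared length of the projection of $g_j$ on the column space of $X^{(j)}$.

\begin{prop}\label{prop:bayes}
Let $\sigma=1$.
\begin{enumerate}
\item[(a)] The $z_i$ are independent standard normals, independent of $X$.
\item[(b)] Given $\F_{p_j}$ and $X^{(j)}$, the vector $g_j$ is standard normal, so $\xi_j\sim\chi^2_n$ when $q_j\ge n$. Also $\|g_j\|^2=S_{p_{j+1}}-S_{p_j}$.
\item[(c)] Almost surely $iK_i\to\Sigma^{-1}$, and $S_i-\RSS_i$ is nonnegative and bounded in $i$.
\item[(d)] Each moment of $i\,\|(X_{1:i,:}^tX_{1:i,:})^{-1}\|$ is bounded for large $i$.
\end{enumerate}
\end{prop}

\begin{proof}
The posterior of $b$ given $\F_i$ is $N(\mu_i,K_i)$, also at stopping times. This gives (a) and (b), since $g_j$ and the $z_i$ of batch $j$ whiten the same Gaussian vector. For (c), use the law of large numbers and the standard identity $S_i=\min_\beta(\|y_{1:i}-X_{1:i,:}\beta\|^2+\lambda\|\beta\|^2)$. The identity bounds $S_i-\RSS_i$ by $\lambda$ times the squared norm of the least squares estimate, which converges to $b$. For (d), each diagonal entry of an inverse standard Wishart matrix is distributed as $1/\chi^2_{i-n+1}$.
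\end{proof}

Call a protocol \emph{equivariant} if multiplying all labels by a positive constant multiplies its predictions by that constant and leaves its cut points and weights unchanged. Its price then does not depend on $\sigma$. Ridge regression on a fixed schedule is equivariant. Let $\Delta_k^e(m)$ be the infimum of the price over equivariant protocols.

\begin{lem}\label{lem:reduce}
With $m'=m+n+1$, we have $(m/m')^2\Delta^e_k(m')-2(n+1)\le\Delta_k^*(m)\le\Delta_k^e(m)$.
\end{lem}

\begin{proof}
The second inequality is immediate. For the first, take any protocol for $m$ rows and build one for $m'$ rows as follows. Use the first $n+1$ rows only to compute $s=\RSS_{n+1}^{1/2}$. Divide the other labels by $s$, run the given protocol on them, and multiply its predictions by $s$. The new protocol is equivariant.

The variable $s$ is independent of $b$ and of the later rows. Given $s$, the rescaled rows therefore follow our model with parameters $c/s$ and $\sigma/s$, and the same $\lambda$. So the new value of $\IM/\sigma^4$ is at most the supremum over $\sigma$ of the old one. Now use \eqref{eq:def} and $m^2(2/m-2/m')\le2(n+1)$.
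\end{proof}

From here on all protocols are equivariant with finite IM, and $\sigma=1$. Let $\G_i$ be generated by the seed, the first $i$ feature rows, and the direction of $(z_1,\dots,z_i)$. An $\F_i$-measurable quantity that is unchanged by scaling the labels is $\G_i$-measurable. In particular $\{p_j=i\}\in\G_i$. The length and direction of a standard normal vector are independent, so
\begin{equation}\label{eq:basu}
\text{given }\G_{p_j},\qquad S_{p_j}\sim\chi^2_{p_j}.
\end{equation}
This is the familiar independence in Basu's theorem \cite{Basu1955}.

Let $W_j=m\sum_{l<j}w_l$ and $\omega_j=mw_j/q_j$, with $\omega_j=0$ for an empty batch. Define
$$ D_j=\sum_{l<j}\omega_lL_l-S_{p_j}+p_j-W_j,\qquad D=D_{k+1}=mT-S_m,\qquad h=(E\,D^2)^{1/2}. $$
Let $d_j$ be the vector of predictions in round $j$ minus $X^{(j)}\mu_{p_j}$, and put
$$ R_j=L_j-\|g_j\|^2,\qquad s_j=\omega_jE(\|d_j\|^2\mid\F_{p_j})\ge0. $$

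\begin{lem}\label{lem:identity}
The price is $\Delta=E\,D^2+4E\,D$. We have $D_1=p_1-S_{p_1}$, $E\,D_1=0$, and
\begin{align}
D_{j+1}-D_j&=(\omega_j-1)(\|g_j\|^2-q_j)+\omega_jR_j,\label{eq:inc}\\
R_j&=g_j^tM_jg_j-2d_j^t(I+M_j)^{1/2}g_j+\|d_j\|^2,\label{eq:R}\\
E(D_{j+1}\mid\F_{p_j})&=D_j+s_j+(W_{j+1}-W_j)\tr(\Sigma K_{p_j}).\label{eq:drift}
\end{align}
On the event $q_j\ge n$,
\begin{equation}\label{eq:cond}
E(D_{j+1}\mid\F_{p_j},\xi_j)=D_j+s_j+(\omega_j-1)(\xi_j-n)+(W_{j+1}-W_j)\tr(\Sigma K_{p_j})\,\frac{\xi_j}{n}.
\end{equation}
\end{lem}

\begin{proof}
By equivariance $D=aS_m$ with $a$ measurable for $\G_m$. By \eqref{eq:basu}, $E(D(S_m-m))=2m\,E\,a=2E\,D$. Squaring $m(T-1)=D+(S_m-m)$ gives $m^2\IM=E\,D^2+4E\,D+2m$. Also $E\,D_1=0$ by \eqref{eq:basu}.

Equation \eqref{eq:inc} follows from Proposition \ref{prop:bayes}(b), and \eqref{eq:R} from $L_j=\|(I+M_j)^{1/2}g_j-d_j\|^2$. The middle term of \eqref{eq:R} is odd in $g_j$, and $E(\tr M_j\mid\F_{p_j})=q_j\tr(\Sigma K_{p_j})$. This gives \eqref{eq:drift}.

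Now condition on $\xi_j$ as well as on $\F_{p_j}$ and $X^{(j)}$. The projection of $g_j$ is uniform on a sphere in the column space of $X^{(j)}$, which is the range of $M_j$. So $g_j^tM_jg_j$ has mean $\xi_j\tr(M_j)/n$, the odd term still has mean zero, and $\|g_j\|^2-q_j$ has mean $\xi_j-n$. Since $\xi_j$ is conditionally independent of $X^{(j)}$, averaging over $X^{(j)}$ gives \eqref{eq:cond}.
\end{proof}

The next lemma says that a protocol with a small price must keep its accumulated weight $W_j$ close to the number of rows it has seen.

\begin{lem}\label{lem:track}
We have $h^2\le\Delta\le h^2+4h$ and
\begin{equation}\label{eq:comp}
E\sum_{j=1}^k\Big(s_j+(W_{j+1}-W_j)\tr(\Sigma K_{p_j})\Big)\le h.
\end{equation}
If $J\in\{1,\dots,k+1\}$ is a stopping time for $(\G_{p_j})_j$, then for an absolute constant $C_0$,
\begin{equation}\label{eq:track}
E\,(D_J)_+^2\le h^2,\qquad E|D_J|\le2h,\qquad E\,\frac{|p_J-W_J|}{\sqrt{\max(p_J,1)}}\le C_0h.
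\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:drift}, $(D_j)$ is a submartingale and the left side of \eqref{eq:comp} equals $E\,D$. Hence $0\le E\,D\le h$, which gives the first two claims. Optional stopping gives $E(D_J)_+^2\le h^2$ and $E\,D_J\ge0$, so $E|D_J|\le2E(D_J)_+\le2h$.

For the last bound fix $j$, and write $p=p_j$ and $N=p_j-W_j$. If $p=0$ then $N=0$. Otherwise $D_j=aS_p+N$, where $a$ and $N$ are $\G_{p_j}$-measurable. By \eqref{eq:basu}, $D_j$ is conditionally distributed as $(ap+N)+a\sqrt p\,U_p$, where $U_p=(\chi_p^2-p)/\sqrt p$. Let $e=E(|D_j|\mid\G_{p_j})$. Jensen's inequality gives $|ap+N|\le e$, and then the triangle inequality gives $|a|\sqrt p\,E|U_p|\le2e$. Thus
$$ |N|/\sqrt p\le|ap+N|+|a|\sqrt p\le\big(1+2/E|U_p|\big)\,e. $$
By the central limit theorem $\inf_pE|U_p|>0$. Multiply by the indicator of $\{J=j\}$, take expectations, and sum over $j$.
\end{proof}

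\begin{lem}\label{lem:ridge}
Suppose round $j$ is nonempty and is predicted by ridge regression with a fixed $\alpha>0$. Suppose $P\le p_j\le CP$, where $C$ is fixed and the deterministic integer $P$ tends to infinity. Then, uniformly in the choice of $q_j$ and for each $\nu<\infty$:
\begin{enumerate}
\item[(a)] $p_jR_j/q_j$ is bounded in $L^\nu$;
\item[(b)] $p_jE(R_j\mid\F_{p_j})/q_j\to n$ in $L^\nu$;
\item[(c)] if $q_j\to\infty$ in probability, then $p_jR_j/q_j=\xi_j+o_P(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $d_j=X^{(j)}\delta$, where
$$ \delta=\hat b_j-\mu_{p_j}=(\lambda-\alpha)(X_{1:p_j,:}^tX_{1:p_j,:}+\alpha I)^{-1}\mu_{p_j}. $$
The vector $\mu_{p_j}=E(b\mid\F_{p_j})$ has bounded moments. Comparing with the first $P$ rows and using Proposition \ref{prop:bayes}(d), we see that $p_j\|K_{p_j}\|$ and $p_j\|\delta\|$ are bounded in every $L^\nu$. Given $\F_{p_j}$, the moments of $\|X^{(j)}\|^2/q_j$ are bounded uniformly in $q_j$.

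In every $L^\nu$, then, $\|M_j\|$ has order $q_j/p_j$ and $\|d_j\|^2$ has order $q_j/p_j^2$. The middle term of \eqref{eq:R} is conditionally normal with variance at most $4\|d_j\|^2(1+\|M_j\|)$, which has order $(q_j/p_j)^2(1/q_j+1/p_j)$. Together with $g_j^tM_jg_j\le\|M_j\|\xi_j$, this proves (a).

Part (b) follows from $E(R_j\mid\F_{p_j})=q_j(\tr(\Sigma K_{p_j})+\delta^t\Sigma\delta)$, Proposition \ref{prop:bayes}(c) and these moment bounds. In (c) the last two terms of \eqref{eq:R} are $o_P(q_j/p_j)$. The nonzero eigenvalues of $M_j$ are those of $K_{p_j}X^{(j)t}X^{(j)}=(q_j/p_j)(I+o_P(1))$, which gives the claim.
\end{proof}

When $k$ is fixed we rescale by
$$ H=m^{1/(k+2)},\qquad \tau=\frac{p_1}{H^2},\qquad \rho_j=\frac{p_{j+1}}{Hp_j},\qquad r_j=\frac{m}{H^{k+1-j}p_j},\qquad u_j=\frac{D_j}{H}. $$
Then $\tau\rho_1\cdots\rho_k=1$, $r_1=1/\tau$, $r_{j+1}=r_j/\rho_j$ and $r_k=\rho_k$.

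\begin{lem}\label{lem:scale}
Fix $k$ and consider a sequence of protocols with $m\to\infty$.
\begin{enumerate}
\item[(a)] If $\Delta=O(H^2)$, then $\tau,\rho_1,\dots,\rho_k$ are tight in $(0,\infty)$, each $\omega_j\to1$ in probability, and
\begin{equation}\label{eq:step}
E(u_{j+1}\mid\F_{p_j},\xi_j)=u_j+s_j/H+o_P(1)+(\rho_j+o_P(1))\,\xi_j.
\end{equation}
This holds on $\F_{p_j}$-events of probability tending to $1$, and both error terms are $\F_{p_j}$-measurable.
\item[(b)] Suppose the protocols use ridge regression with fixed $\alpha$ and pooled weights, and that $\tau,\rho_1,\dots,\rho_k$ stay in a compact subset of $(0,\infty)$. Then the $u_j$ are bounded in $L^4$, and $u_{j+1}=u_j+\rho_j\xi_j+o_P(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Here $h=O(H)$, so \eqref{eq:track} gives $|p_j-W_j|=O_P(H)\sqrt{p_j}$. Hence $p_j\le2W_j+O_P(H^2)$, and in particular $p_1=O_P(H^2)$. By Proposition \ref{prop:bayes}(c), $\inf_i(i+1)\tr(\Sigma K_i)>0$ almost surely. So \eqref{eq:comp} gives $W_{j+1}=O_P(H)(p_j+1)$. Together these yield
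$$ p_{j+1}+H=O_P(H)\,(p_j+H). $$
Iterating upward from $p_1=O_P(H^2)$ bounds $p_j/H^{j+1}$ above in probability. Iterating downward from $p_{k+1}=H^{k+2}$ bounds it below. This proves tightness.

For $j\ge2$ it follows that $W_j/p_j\to1$ in probability. Since also $p_j/p_{j+1}\to0$, we get $\omega_j=(W_{j+1}-W_j)/q_j\to1$. Now \eqref{eq:step} follows from \eqref{eq:cond} and Proposition \ref{prop:bayes}(c).

(b) The variable $u_1$ is bounded in $L^4$ by \eqref{eq:basu}. We have $\omega_j-1=p_1/(m-p_1)$, so the first term of \eqref{eq:inc} has $L^4$ norm $O(H^2/\sqrt m)=o(H)$. Apply Lemma \ref{lem:ridge}(a) and (c) to the second term.
\end{proof}

\begin{lem}\label{lem:V}
Each $V_l$ is nondecreasing in $x$, jointly convex in $(x,\log r)$, and continuous. For constants $C_l$,
$$ (x+l\,n\,r^{1/l})_+^2\le V_l(x,r)\le C_l\,(x^2+r^{2/l}). $$
\end{lem}

\begin{proof}
All of this is clear for $l=1$. If it holds for $l$, then $V_l(x+e^a\xi,e^{v-a})$ is convex in $(x,v,a)$, because $V_l$ is nondecreasing in its first argument. Taking the expectation and the infimum over $a$ preserves convexity in $(x,v)$ and monotonicity in $x$. The choice $\rho=r^{1/(l+1)}$ gives the upper bound, and finite convex functions are continuous. The lower bound follows from Jensen's inequality and the AM--GM inequality $\rho+l(r/\rho)^{1/l}\ge(l+1)r^{1/(l+1)}$.
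\end{proof}

\section{Main Results}

\begin{thm}\label{thm:fixed}
Fix $k\ge1$ and $\alpha>0$, and let $p^*=(n(kn+2))^{k/(k+2)}m^{2/(k+2)}$. The least price of ridge regression on a fixed schedule is $(k+2+o(1))\,p^*$. It is attained to this order by pooled weights with $p_1\sim p^*$ and $p_{j+1}/p_j\sim(m/p^*)^{1/k}$, and every sequence of fixed schedules that attains it satisfies these two relations.
\end{thm}

\begin{proof}
Suppose first that the weights are pooled and that $\tau,\rho_1,\dots,\rho_k$ converge in $(0,\infty)$. We denote the limits by the same letters. By Lemma \ref{lem:scale}(b) and the central limit theorem, $D/H$ is bounded in $L^4$ and converges in law to
\begin{equation}\label{eq:limit}
\sqrt{2\tau}\,Z+\sum_{j=1}^k\rho_j\xi_j,
\end{equation}
where $Z$ and the $\chi^2_n$ variables $\xi_j$ are independent. By Lemma \ref{lem:track}, $\Delta/H^2$ tends to its second moment,
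$$ \Phi=2\tau+n^2\Big(\sum_j\rho_j\Big)^2+2n\sum_j\rho_j^2. $$
Since $\rho_1\cdots\rho_k=1/\tau$, the AM--GM inequality gives $\Phi\ge2\tau+kn(kn+2)\tau^{-2/k}$, with equality only when every $\rho_j=\tau^{-1/k}$. The right side has a unique minimum at $\tau^*=(n(kn+2))^{k/(k+2)}$, where it equals $(k+2)\tau^*$. This proves that the stated schedules have the stated price.

Now take any sequence of fixed schedules with $\Delta=O(H^2)$. By Lemma \ref{lem:scale}(a), $\omega_j\to1$, and every subsequence has a further subsequence along which $\tau$ and the $\rho_j$ converge in $(0,\infty)$. Let $\mathcal H$ be generated by $X$, the training labels, and the projections of the $g_j$ on the column spaces of the $X^{(j)}$. The vector $X^{(j)t}y^{(j)}$ involves $g_j$ only through its projection. By induction every $\mu_{p_j}$ and $d_j$ is therefore $\mathcal H$-measurable. So is $R_j$, by \eqref{eq:R}, since $d_j$ lies in the column space.

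Given $X$ and the training labels, the $g_j$ are independent standard normal vectors. Hence \eqref{eq:inc} gives
$$ E(D\mid\mathcal H)=D_1+\sum_j(\omega_j-1)(\xi_j-n)+\sum_j\omega_jR_j. $$
By Lemma \ref{lem:ridge}(c), $E(D\mid\mathcal H)/H$ converges in law to \eqref{eq:limit}. Jensen's inequality and Fatou's lemma give $\liminf\Delta/H^2\ge\Phi$ along the subsequence. The lower bound follows, and the uniqueness of the minimizer of $\Phi$ gives the last claim.
\end{proof}

\begin{thm}\label{thm:minimax}
For every fixed $k$, $\Delta_k^*(m)\sim\gamma_k\,m^{2/(k+2)}$. For $k\ge2$,
\begin{equation}\label{eq:ratio}
\frac12\le\frac12\left(\frac{2kn}{kn+2}\right)^{k/(k+2)}\le\frac{\gamma_k}{(k+2)\,(n(kn+2))^{k/(k+2)}}<1.
\end{equation}
For $k\ge2$ the price in Theorem \ref{thm:fixed} can be lowered by a constant factor, with no change of schedule, by adding a data-dependent offset to the predictions of the last round.
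\end{thm}

\begin{proof}
By Lemma \ref{lem:reduce} it is enough to treat equivariant protocols. For the lower bounds we may assume $\Delta=O(H^2)$ and pass to a subsequence along which $\Delta/H^2$ tends to its lower limit.

\medskip\noindent\emph{The case $k=1$.} Theorem \ref{thm:fixed} gives the upper bound. For the lower bound, equivariance gives $s_1=aS_{p_1}$, with $a\ge0$ measurable for $\G_{p_1}$. By \eqref{eq:basu} and \eqref{eq:comp}, $E(ap_1)\le h$. So $ap_1/H$ is tight, and $s_1/H=ap_1/H+o_P(1)$.

By \eqref{eq:basu} and \eqref{eq:step}, along a further subsequence $E(u_2\mid\F_{p_1},\xi_1)$ converges in law to $\sqrt{2\tau}Z+s+\xi/\tau$. Here $s\ge0$, and $(Z,\xi)$ is independent of $(\tau,s)$. The second moment of this limit is at least $E(2\tau+n(n+2)/\tau^2)\ge\gamma_1$. Jensen's inequality and Fatou's lemma finish this case.

\medskip\noindent\emph{The lower bound for $k\ge2$.} By Lemmas \ref{lem:track} and \ref{lem:scale}(a), we may assume that $\tau$ and all the $\rho_j,r_j,\xi_j,u_j$ converge jointly in law. We mark the limits with bars. They have the following properties.
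\begin{enumerate}
\item[(i)] $\bar u_1=\sqrt{2\bar\tau}\,Z$, with $Z$ standard normal and independent of $(\bar\tau,\bar\rho_1)$.
\item[(ii)] $\bar\xi_j\sim\chi_n^2$ is independent of $(\bar u_j,\bar r_j,\bar\rho_j)$.
\item[(iii)] $E(\bar u_{j+1}\mid\bar u_j,\bar r_j,\bar\rho_j,\bar\xi_j)\ge\bar u_j+\bar\rho_j\bar\xi_j$.
\item[(iv)] $\lim\Delta/H^2\ge E\,V_1(\bar u_k,\bar r_k)$.
\end{enumerate}
Property (i) follows from \eqref{eq:basu}, because $p_1$ and $p_2$ are both $\G_{p_1}$-measurable. Property (ii) follows from Proposition \ref{prop:bayes}(b).

For (iii), let $f\ge0$ be a continuous, compactly supported function of $(u_j,r_j,\rho_j,\xi_j)$. Choose $\F_{p_j}$-events $\Omega_m$, of probability tending to $1$, on which \eqref{eq:step} holds with errors tending uniformly to zero. Since $s_j\ge0$,
$$ E(u_{j+1}f1_{\Omega_m})\ge E\big((u_j+\rho_j\xi_j)f1_{\Omega_m}\big)-o(1). $$
The right side converges to $E((\bar u_j+\bar\rho_j\bar\xi_j)\bar f)$. By \eqref{eq:track}, $\bar u_{j+1}$ is integrable and the positive parts of $u_{j+1}$ are uniformly integrable. Fatou's lemma applies to the negative parts. So the upper limit of the left side is at most $E(\bar u_{j+1}\bar f)$, which proves (iii).

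For (iv), \eqref{eq:step} with $j=k$ and Jensen's inequality give
$$ E(u_{k+1}^2\mid\F_{p_k})\ge\big(u_k+s_k/H+nr_k+o_P(1)\big)^2+2n\big(r_k+o_P(1)\big)^2\ge V_1(u_k,r_k)-o_P(1). $$
The left side is nonnegative, so Fatou's lemma gives (iv).

By Lemma \ref{lem:V}, $V_l$ is convex and nondecreasing in $x$. So (iii) and Jensen's inequality give, for $1\le j\le k-1$,
$$ E\,V_{k-j}(\bar u_{j+1},\bar r_{j+1})\ge E\,V_{k-j}(\bar u_j+\bar\rho_j\bar\xi_j,\ \bar r_j/\bar\rho_j). $$
For $j\ge2$ the right side is at least $E\,V_{k-j+1}(\bar u_j,\bar r_j)$, by (ii) and \eqref{eq:V}. For $j=1$ it is at least $\gamma_k$, by (i), (ii) and \eqref{eq:gamma}. Chaining these inequalities with (iv) gives $\lim\Delta/H^2\ge\gamma_k$.

\medskip\noindent\emph{The upper bound for $k\ge2$.} Fix $\eta>0$, and choose constants $\bar\tau,\bar\rho_1$ that come within $\eta$ of the infimum in \eqref{eq:gamma}. With independent $Z,\bar\xi_1,\dots,\bar\xi_k$, define
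$$ \bar u_2=\sqrt{2\bar\tau}\,Z+\bar\rho_1\bar\xi_1,\qquad \bar r_2=1/(\bar\tau\bar\rho_1), $$
$$ \bar u_{j+1}=\bar u_j+\varphi_j(\bar u_j,\bar r_j)\,\bar\xi_j,\qquad \bar r_{j+1}=\bar r_j/\varphi_j(\bar u_j,\bar r_j)\qquad(2\le j\le k-1). $$
We choose the functions $\varphi_j$ in turn to be continuous, to take values in a compact subinterval of $(0,\infty)$, and to satisfy
$$ E\,V_{k-j}(\bar u_{j+1},\bar r_{j+1})\le E\,V_{k-j+1}(\bar u_j,\bar r_j)+\eta. $$
To see that this is possible, note that the infimum in \eqref{eq:V} is the decreasing limit of the minima over the first $N$ positive rationals. Lemma \ref{lem:V} and dominated convergence then give a measurable rule with finitely many values that loses at most $\eta/2$. Lusin's theorem replaces it by a continuous rule with values in the same interval.

Finally let $\psi(x,r)=\min(A,(x+nr)_-)$ and $\bar u_{k+1}=\bar u_k+\psi(\bar u_k,\bar r_k)+\bar r_k\bar\xi_k$. As $A\to\infty$, $E\,\bar u_{k+1}^2\to E\,V_1(\bar u_k,\bar r_k)$. So for a large constant $A$ we have $E\,\bar u_{k+1}^2\le\gamma_k+k\eta$.

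We now build a protocol that follows this chain. It uses ridge regression with any fixed $\alpha$, pooled weights, $p_1=\lceil\bar\tau H^2\rceil$ and $p_2=\lceil\bar\rho_1Hp_1\rceil$. Before each round $j\ge2$ it computes
$$ \hat\sigma_j^2=\frac{\RSS_{p_j}}{p_j},\qquad \Lambda_j=\sum_{l<j}\omega_lL_l,\qquad \hat u_j=\frac{\Lambda_j/\hat\sigma_j^2-W_j}{H}. $$
If $j<k$ it sets $p_{j+1}=\lceil\varphi_j(\hat u_j,r_j)Hp_j\rceil$. In round $k$ it adds the offset
$$ \theta=\hat\sigma_k\big(H\psi(\hat u_k,r_k)/q_k\big)^{1/2} $$
to every prediction. This protocol is equivariant, and without the offset it satisfies the hypotheses of Lemma \ref{lem:scale}(b).

Direct algebra gives
$$ H\hat u_j-D_j=(\hat\sigma_j^{-2}-1)(\Lambda_j-\RSS_{p_j})+(S_{p_j}-\RSS_{p_j}). $$
The last term is $O_P(1)$ by Proposition \ref{prop:bayes}(c). For $j\ge2$ the cut point $p_j$ has order at least $H^3$, so $\hat\sigma_j^{-2}-1=O_P(H^{-3/2})$ by \eqref{eq:basu}. Pooled weights give $0\le p_j-W_j\le p_1$, so $\Lambda_j-\RSS_{p_j}=O_P(H^2)$. Therefore $\hat u_j=u_j+o_P(1)$.

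The offset changes $L_k$ by $q_k\theta^2-2\theta Y$, where $Y$ is the sum of the ridge residuals in the last batch. Given $b$ and $\F_{p_k}$, $Y$ is centered normal with variance $q_k(1+(\hat b_k-b)^t\Sigma(\hat b_k-b))$. Both $\hat b_k-b$ and $\hat\sigma_k^2\le S_{p_k}/p_k$ have bounded moments. So $\theta Y=O(\sqrt H)$ in $L^4$, while $q_k\theta^2/H$ is bounded in $L^4$ and equals $\psi(u_k,r_k)+o_P(1)$.

By Lemma \ref{lem:scale}(b) and continuous mapping, $D/H$ is bounded in $L^4$ and converges in law to $\bar u_{k+1}$. Thus $\limsup\Delta/H^2\le\gamma_k+k\eta$, and $\eta$ was arbitrary.

\medskip\noindent\emph{The comparison with fixed schedules.} In the construction take $\bar\tau=\tau^*$, and take $\bar\rho_1$ and every $\varphi_j$ equal to the constant $\rho=(\tau^*)^{-1/k}$. This is the schedule of Theorem \ref{thm:fixed}. As $A\to\infty$,
$$ E\,\bar u_{k+1}^2\to(k+2)\tau^*-E\,(\bar u_k+n\rho)_-^2. $$
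The subtracted term is positive, because $\bar u_k$ has an independent normal summand. This proves the last sentence of the theorem and the strict inequality in \eqref{eq:ratio}.

For the other side, $E(aZ+v)_+^2\ge a^2/2+v^2$ for $v\ge0$, as one sees by differentiating in $v$. Lemma \ref{lem:V}, Jensen's inequality and AM--GM then give
$$ \gamma_k\ge\inf_\tau E\big(\sqrt{2\tau}Z+kn\tau^{-1/k}\big)_+^2\ge\inf_\tau\big(\tau+k^2n^2\tau^{-2/k}\big)=\frac{k+2}{2}\,(2kn^2)^{k/(k+2)}. $$
This is the middle inequality of \eqref{eq:ratio}. The first holds because $kn\ge2$.
\end{proof}

\begin{thm}\label{thm:many}
Let $k=k(m)\to\infty$, and let $B$ be the positive solution of $B=nk((m/B^2)^{1/k}-1)$. Then $\Delta_k^*(m)\sim B^2$, and ridge regression with any fixed $\alpha>0$ attains this on a fixed schedule. In particular $\Delta_k^*(m)\sim n^2\log^2m$ if $k/\log m\to\infty$.
\end{thm}

\begin{proof}
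Let $F(v)=nk(e^{v/k}-1)$, so that $B=F(\log(m/B^2))$. The solution is unique and increases with $m$. Since $nv\le F(v)\le n(e^v-1)$ for $v\ge0$, we have $B\to\infty$ and $B^3\le nm$. Also $0<(\log F)'(v)\le1/k+1/v$ for $v>0$. Hence
\begin{equation}\label{eq:slow}
F(\log(m/P))\sim B\qquad\text{whenever }P/B^2\text{ stays in a compact subset of }(0,\infty).
\end{equation}
If $k/\log m\to\infty$, then $B\sim n\log(m/B^2)$, and so $B\sim n\log m$.

\medskip\noindent\emph{The lower bound.} By Lemmas \ref{lem:reduce} and \ref{lem:track}, it is enough to show that $h\ge(1-o(1))B$ for equivariant protocols. We may assume $h\le B$. Fix $\eta\in(0,1)$ and $A>0$. Put $P=\lceil AB^2\rceil$, which is less than $m$ for large $m$, and $P_j=\max(p_j,P)$.

Let $J$ be the first index with $p_j\ge P$ and $|p_j-W_j|>\eta p_j$, and let $J=k+1$ if there is none. By \eqref{eq:track}, such an index exists with probability at most $C_0/(\eta\sqrt A)$. When there is none we have $P_1=P$, because $W_1=0$, and $W_j\ge(1-\eta)(P_j-P)$ for every $j$. Summation by parts and AM--GM then give
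\begin{align*}
\sum_{j=1}^k\frac{W_{j+1}-W_j}{P_j}&=\frac{W_{k+1}}{P_k}+\sum_{j=2}^kW_j\Big(\frac1{P_{j-1}}-\frac1{P_j}\Big)\\
&\ge(1-\eta)\sum_{j=1}^k\frac{P_{j+1}-P_j}{P_j}\ \ge\ (1-\eta)\,k\big((m/P)^{1/k}-1\big).
\end{align*}
With probability tending to $1$ we have $i\tr(\Sigma K_i)\ge(1-\eta)n$ for all $i\ge P$. Since $K_i$ decreases in $i$, this implies $\tr(\Sigma K_{p_j})\ge(1-\eta)n/P_j$ for all $j$. Now \eqref{eq:comp} and \eqref{eq:slow} give
$$ h\ge(1-\eta)^2\Big(1-\frac{C_0}{\eta\sqrt A}-o(1)\Big)B. $$
Let $A\to\infty$ and then $\eta\to0$.

\medskip\noindent\emph{The upper bound.} Take pooled weights, $p_1=\lceil\eta B^2\rceil$, $\kappa=(m/p_1)^{1/k}$ and $p_j=\lceil p_1\kappa^{j-1}\rceil$, and skip any empty batches. Summing the rounding errors by parts and using \eqref{eq:slow},
$$ \sum_j\frac{q_j}{p_j}\le k(\kappa-1)+\frac1{p_1}\sim\frac Bn,\qquad \max_j\frac{q_j}{p_j}\le\kappa-1+\frac1{p_1}=o(B). $$
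By Lemma \ref{lem:ridge}(b), $\sum_jE(R_j\mid\F_{p_j})$ has $L^2$ norm at most $(1+o(1))B$. The differences $R_j-E(R_j\mid\F_{p_j})$ are orthogonal, so by Lemma \ref{lem:ridge}(a) their sum has second moment $O(\sum_jq_j^2/p_j^2)=o(B^2)$.

The common value of the $\omega_j$ is $m/(m-p_1)$, which tends to $1$. The first terms in \eqref{eq:inc} sum to a variable of $L^2$ norm $O(p_1/\sqrt m)=o(B)$, and $E\,D_1^2=2p_1$. Therefore $h\le(1+\sqrt{2\eta}+o(1))B$. Letting $\eta$ tend to zero slowly completes the proof.
\end{proof}

\section{Computational Evidence}

The constant in Theorem \ref{thm:fixed} does not involve $\alpha$, and in the limiting case $\alpha=0$ it can be checked against an exact formula. No simulation is needed, and the proofs above do not depend on this section.

Take a fixed schedule with pooled weights, $p_1\ge n+4$, all $q_j\ge n$ and $\sigma=1$. Write $G_j=X_{1:p_j,:}^tX_{1:p_j,:}$. Given $X$, the least squares prediction residuals of different rounds are independent, and the law of $L_j$ depends only on the spectrum of $G_j^{-1}G_{j+1}$. That spectrum is independent of $G_{j+1}$, by the independence of a matrix beta variable from its Wishart sum \cite[Theorem 3.3.1]{Muirhead1982}. So the $L_j$ are independent.

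Each $L_j$ is distributed as $(1+\chi^2_n/\chi^2_{p_j-n+1})\,\chi^2_{q_j}$, with the three variables independent. Put $e_j=n/(p_j-n-1)$ and $a_j=e_j(n+2)/(p_j-n-3)$. Then
$$ \IM=\frac{\big(\sum_jq_je_j\big)^2+\sum_j\big(q_j^2(a_j-e_j^2)+2q_j(1+2e_j+a_j)\big)}{(m-p_1)^2}. $$
For $k=1$ this agrees with the formula in \cite{Dubbs2024}. The table evaluates it for $n=10$ on the geometric schedule that starts at $p^*$. The ratio shown is $\Delta/((k+2)p^*)$.

\begin{center}
\begin{tabular}{c|ccc|ccc}
&\multicolumn{3}{c|}{$m=10^6$}&\multicolumn{3}{c}{$m=10^{11}$}\\
$k$&$p^*$&$\Delta$&ratio&$p^*$&$\Delta$&ratio\\\hline
1&$4.93\cdot10^4$&$1.54\cdot10^5$&1.04&$1.06\cdot10^8$&$3.19\cdot10^8$&1.00\\
2&$1.48\cdot10^4$&$5.43\cdot10^4$&0.92&$4.69\cdot10^6$&$1.86\cdot10^7$&0.99\\
3&$8.00\cdot10^3$&$3.22\cdot10^4$&0.81&$8.00\cdot10^5$&$3.91\cdot10^6$&0.98
\end{tabular}
\end{center}

Convergence slows as $k$ grows, because the asymptotic formula replaces $q_j/p_j$ by $p_{j+1}/p_j$.

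\section{Discussion}

The exponent $2/3$ belongs to testing in a single round. It is the first term of the sequence $2/(k+2)$, and no choice of learner, weights or stopping rules improves these exponents. Geometric batches with ridge regression come within a factor of two of the least price for every fixed $k$, and are asymptotically optimal for $k=1$ and for $k\to\infty$. In between, integrity and accuracy conflict, so a referee who releases test labels should not reward the learner for integrity alone.

Our results hold $n$ fixed and take the rows in their given order. It would be interesting to know how the sequence of exponents changes when $n$ grows with $m$, or when the referee may use the features to decide which rows are released first.

\end{document}
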